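# Parametric Interventions and the Price of Confounding

Claude

*Autonomous unpublished manuscript*

> Eberhardt and Scheines showed that one experiment with simultaneous 'soft' interventions determines a causal graph when there are no hidden common causes, and that it can fail when there are. We bound the failure by the information $h$ that the data carry about the hidden causes, which is at most their entropy. We consider acyclic systems of $N$ finite-valued variables, with conditional probabilities bounded away from zero and interventions of strength at least $\delta$ in every context. The hidden causes may act on every variable, and faithfulness is not assumed. If every value of each variable keeps a fixed minimum probability given all the others, one experiment recovers, to any fixed accuracy, the direct causes and mechanisms of all but $O(h/\delta^2)$ variables, however large $N$ is. This order is optimal. If instead each variable has boundedly many direct causes, then $O(\log N)$ subjects suffice for fixed $h$ and $\delta$, and the errors are confined to $O(h)$ variables and their edges. Without either condition, one hidden bit can reverse every edge.

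**1. Introduction.** A structural ('hard') intervention detaches a variable from its causes, measured or not. A parametric ('soft') intervention changes how the variable responds to them. Eberhardt and Scheines (2007) proved that a single experiment with independent parametric interventions identifies an acyclic causal graph, given faithfulness and causal sufficiency. They also recorded two costs. The tests involve large conditioning sets, and so need large samples. And the interventions offer no general protection against confounding: some confounded structures are identified and others are not.

Later work has characterized what tests of independence and invariance reveal under soft interventions (Kocaoglu et al. 2019; Jaber et al. 2020; see also Mooij, Magliacane, and Claassen 2020). But suppose that one hidden variable, such as a cell type or a subpopulation, affects everything that is measured. Then the separation relations used by these methods depend only on which variables are ancestors of which. Direct and indirect causes can no longer be told apart, even if the hidden variable is a single bit.

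Methods designed for such pervasive confounding make other assumptions. Some require linear or additive equations (Frot, Nandy, and Maathuis 2019; Taeb et al. 2021; Agrawal et al. 2023). The closest nonparametric result is that of Mazaheri et al. (2026), who recover the Markov equivalence class from observational data. They require bounded degree, a known number of latent classes, sufficiently many variables, and generic parameters. Their first stage already confines its false edges to a number of vertices logarithmic in the number of classes. Wang and Blei (2019) and Ranganath and Perotte (2018) estimate a confounder from many causes, which they assume to be independent given that confounder (see D'Amour 2019 for difficulties).

We ask how much a confounder can conceal from one parametric experiment in the worst case. The answer rests on a feature of the design: given the measured variables and the confounder, the intervention variables are independent, whatever the graph. Each is therefore a separate measurement of the confounder, and a confounder that misleads us about many mechanisms must reveal a correspondingly large amount about itself. For finite-valued variables, under the positivity, strength, and overlap or sparsity conditions below, this bounds the number of variables we get wrong. The bound does not depend on the size of the system.

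**2. Causal Discovery with Confounded Variables.** Let $X=(X_1,\dots,X_N)$ be measured variables with $q$ values each, related by a directed acyclic graph $G$. Write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fam}(j)=\mathrm{pa}(j)\cup\{j\}$. We collect all hidden common causes in one exogenous variable $U$ with values in a standard Borel space. It may be a parent of every $X_j$.

A *parametric experiment* has the following form:

- Each $X_j$ has an intervention variable $I_j$ with $m$ states, one of which is *off*.
- $I_j$ is a direct cause of $X_j$ alone. What it does to $X_j$ is unknown and may depend on $U$.
- For each subject the $I_j$ are drawn uniformly, independently of one another and of $U$.
- We observe the subject's *record* $V=(X,I)$.

The causal Markov condition gives

$$P(x,i\mid u)=\prod_{j=1}^N \frac1m\,K_j(x_j\mid i_j,x_{\mathrm{pa}(j)},u).\tag{1}$$

We call the table $K_j(x,u)=\big(K_j(a\mid i,x_{\mathrm{pa}(j)},u)\big)_{i,a}$ the *mechanism* of $X_j$ in the context $(x,u)$. Its *off* row is the unmanipulated mechanism. Write $\kappa_j(a)$ for the average of its rows. The distance between two tables is $\|K-K'\|=\frac1m\sum_{i,a}|K(a\mid i)-K'(a\mid i)|$. For vectors, $|\cdot|$ is the Euclidean norm. A superscript $k\leftarrow b$ means that the entry $X_k$ is replaced by $b$ and nothing else is changed.

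We use three conditions.

- *Positivity* $\lambda$: every entry of every mechanism is at least $\lambda>0$.
- *Strength* $\delta$: in every context, $\operatorname{Var}E[g(X_j)\mid I_j]\ge\delta^2\operatorname{Var}g(X_j)$ for every real function $g$, where $0<\delta\le1$.
- *Overlap* $\lambda$: positivity holds, and $P(X_k=b\mid X_{-k},I,U)\ge\lambda$ for all $k$ and $b$.

Positive strength requires $m\ge q$. A binary variable with an *on*/*off* intervention has strength $\delta$ whenever the switch changes the probability of $X_j=1$ by at least $\delta$ in each context, in either direction. Strength does not prevent causal paths from cancelling. Overlap follows, with $\lambda=\lambda_0^{c+1}$, from positivity $\lambda_0$ if each variable has at most $c$ children. It places no bound on the number of parents.

We measure the *amount of confounding* by the mutual information $\mathrm{MI}(U;V)$, using natural logarithms. If $U$ has $\ell$ states, this is at most $H(U)\le\log\ell$, no matter how many variables $U$ affects.

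We want to learn three things.

*Mechanisms.* An estimate $\hat K_j$ assigns a table to each record, without reading $X_j$ or $I_j$. Its error is
$$\mathrm{err}_j=\big(E\|\hat K_j(V)-K_j(X,U)\|^2\big)^{1/2}.$$
The target is thus the mechanism at the subject's own value of the confounder.

*Direct causes.* The weight of $X_k\to X_j$ is
$$w_{kj}=\big(E\max_b\|K_j(X^{k\leftarrow b},U)-K_j(X,U)\|^2\big)^{1/2}.$$
An output graph is *$\varepsilon$-correct* on the pair $(k,j)$ if it contains this edge when $w_{kj}\ge\varepsilon$ and omits it when $k\notin\mathrm{pa}(j)$. Throughout, $0<\varepsilon\le1$.

*Effects of structural interventions.* Suppose we set $X_j=a$ and leave the rest of the experiment running. By (1), an event $A$ concerning $(X_{-j},I_{-j})$ then has probability $E[1_A1_{X_j=a}/\kappa_j(a)]$. Let $\hat\kappa_j$ be the row average of $\hat K_j$. Positivity gives

$$\left|E\Big[\frac{1_A1_{X_j=a}}{\max\{\hat\kappa_j(a),\lambda\}}\Big]-P\big(A\mid do(X_j=a)\big)\right|\le\frac{E|\hat\kappa_j(a)-\kappa_j(a)|}{\lambda^2}\le\frac{\mathrm{err}_j}{\lambda^2}.\tag{2}$$

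An accurate estimate of one mechanism therefore gives the joint effect of that variable on all the others, including those whose own mechanisms we have wrong.

**3. Results.** Our procedure guesses each subject's intervention states from the rest of the record. Put $t_0=\varepsilon\delta\sqrt\lambda/(3\sqrt m)$. For each $j$:

1. *Predict.* Let $f_j=P(I_j=\cdot\mid X,I_{-j})$.
2. *Invert.* Given a record, let $f(\cdot\mid a)=f_j(V^{j\leftarrow a})$. Choose a probability vector $\hat\kappa$ that brings $\sum_a\hat\kappa(a)f(\cdot\mid a)$ closest to the uniform vector. Put $\hat K_j(a\mid i)=m\,f(i\mid a)\hat\kappa(a)$.
3. *Draw edges.* For $k\ne j$, let $\hat t_{kj}^{\,2}=E\max_b|f_j(V^{k\leftarrow b})-f_j(V)|^2$. Draw $X_k\to X_j$ if $\hat t_{kj}>t_0/2$.

Step 2 uses exogeneity: $I_j$ is uniform in every context. For example, let $X_j$ be binary and unconfounded. Suppose that, among subjects who agree on everything else, the odds of *on* are $3/2$ when $X_j=1$ and $2/3$ when $X_j=0$. Then the probabilities of $X_j=1$ satisfy $p_{on}/p_{\mathit{off}}=3/2$ and $(1-p_{on})/(1-p_{\mathit{off}})=2/3$. Hence $p_{\mathit{off}}=2/5$ and $p_{on}=3/5$. We did not need to know which of the other variables are causes of $X_j$.

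Confounding can spoil this calculation for any given variable. The first theorem limits the total damage.

> **Theorem 1.** Assume overlap $\lambda$, strength $\delta$, and $\mathrm{MI}(U;V)\le h$. Applied to the distribution of one parametric experiment, the procedure satisfies
> $$\sum_{j=1}^N\mathrm{err}_j^2\le\frac{9m\,h}{\lambda\delta^2}.$$
> For all but at most $144\,m\,h/(\lambda\delta\varepsilon)^2$ indices $j$, its graph is $\varepsilon$-correct on every pair $(k,j)$. (Proof in Appendix.)

The procedure is told nothing about $U$, not even $h$. The proof also shows that a parent set can be wrong only if $\mathrm{MI}(I_j;U\mid X,I_{-j})\ge(\lambda\delta\varepsilon)^2/(144m)$. So a discrete confounder that can be read off the rest of the record with small residual entropy causes no such errors.

Theorem 1 uses the exact distribution, and overlap can fail for a variable with many children. For sparse graphs we can remove both restrictions. Call a function $\tilde U$ of $U$ an *$\eta$-summary* if each mechanism entry varies by at most $\eta$ as $u$ ranges over a level set of $\tilde U$. In particular, $U$ is a summary of itself.

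> **Theorem 2.** Fix $q,m,d,\lambda,\delta,\varepsilon$. There are constants $C,\eta>0$ such that, for all $N\ge2$, $h\ge0$ and $0<\alpha<1$, some procedure has the following property. Assume positivity $\lambda$, strength $\delta$, at most $d$ measured parents per variable, and $\mathrm{MI}(\tilde U;V)\le h$ for some $\eta$-summary $\tilde U$. The procedure uses at most
> $$e^{C(h+1)}+C(h+1)\log(N/\alpha)$$
> independent subjects from one parametric experiment. With probability at least $1-\alpha$ there is a set $\mathcal B$ of at most $Ch$ indices such that $\mathrm{err}_j\le\varepsilon$ for all $j\notin\mathcal B$, and the output graph is $\varepsilon$-correct on all pairs with $k,j\notin\mathcal B$. For fixed $h$ and $\alpha$, the running time is polynomial in $N$. (Proof in Appendix.)

Continuous confounders are covered. If $U\in[0,1]^p$ and the mechanism entries are $L$-Lipschitz in the maximum norm, a grid gives a summary with $h=p\log\lceil L/\eta\rceil$. For fixed $L$ there are then $O(p)$ exceptional variables.

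The next theorem shows that the order $h/\delta^2$, the simultaneity of the interventions, and the exponential term in the sample size are all needed.

> **Theorem 3.** Let $\delta\le1/8$. Consider binary models with *on*/*off* interventions of strength $\delta$ and overlap $1/10$, whose graphs consist of disjoint edges of weight $1/2$. Say that an edge is *missed* if the output omits it or contains its reverse.
>
> (a) Let $M=\min\{\lfloor N/2\rfloor,\lfloor h/(5\delta^2)\rfloor\}$. Given the exact distribution of $V$, every deterministic procedure misses $M$ edges in some such model with $\mathrm{MI}(U;V)\le h$. It also has $\sum_j\mathrm{err}_j^2\ge M/256$ in some such model.
>
> (b) Given the exact distributions under all settings with at most one intervention *on*, every deterministic procedure misses $\lfloor N/2\rfloor$ edges in some such model with binary $U$.
>
> (c) Given at most $\sqrt\ell$ subjects, every procedure misses at least $\lfloor N/2\rfloor/4$ edges in expectation in some such model in which $U$ has $\ell$ states. (Proof in Appendix.)

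In these models the confounder decides which way an intervention pushes. Many interventions depend on the context only through the natural probability of their target. Examples are multiplying its odds by a factor near one, or overwriting its value with 1 at a small unknown rate. For these the factor $\delta^{-2}$ disappears.

> **Theorem 4.** Consider a binary model with *on*/*off* interventions and overlap $\lambda$. Suppose that switching $I_j$ *on* changes the probability of $X_j=1$ from $p$ to $p+\psi_j(p)$. The unknown function $\psi_j$ satisfies $\delta\le|\psi_j|\le L\delta$ and is $L\delta$-Lipschitz on the values of $p$ that occur. For each $j$, apply the procedure, and evaluate its errors, in an experiment that randomizes $I_j$ and leaves the other interventions *off*. Let $h$ bound $\mathrm{MI}(U;X)$ under passive observation. Then $\sum_j\mathrm{err}_j^2\le Ch$, and the graph is $\varepsilon$-correct on every $(k,j)$ for all but $Ch/\varepsilon^2$ indices $j$. Here $C$ depends only on $\lambda$ and $L$. (Proof in Appendix.)

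Finally, for a generic finite confounder the exact distribution leaves no exceptions at all.

> **Theorem 5.** Let $G$ be any acyclic graph on $N\ge12$ binary variables with *on*/*off* interventions. Let $U$ be a parent of every variable, with $\ell\le\frac{4095}{4096}\cdot\frac{2^N}{N+1}$ states. For Lebesgue-almost every choice of parameters, any model of the form (1) with at most $\ell$ hidden states and the same distribution of $V$ has the same mechanisms and the same distribution of $U$, up to relabeling of the states. (Proof in Appendix.)

**4. Discussion.** Theorems 1 and 2 replace causal sufficiency by a quantity: with the other parameters fixed, each bit of confounding costs at most a bounded number of variables. (See Table 1.)

TABLE 1. Worst-Case Number of Exceptional Variables, Given Positivity and Strength

| Further assumption | Design | Exceptional variables |
|---|---|---|
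| Overlap | One simultaneous experiment | $O(h/\delta^2)$, which is optimal |
| Boundedly many parents | One simultaneous experiment, finite sample | $O(h)$ for fixed $\delta$ |
| Both | One intervention at a time | Order $N$, from one hidden bit |
| Neither | One simultaneous experiment | Order $N$, from one hidden bit |

The last row comes from the following example. Let $U$ be binary with distribution $\pi=(2/3,1/3)$. Put $S_0=U$ and $S_j=S_{j-1}\oplus X_j$, with addition modulo 2. Given $I_j=i$, let $X_j=1$ with probability $p_i$ if $S_{j-1}=0$ and with probability $2p_i$ otherwise, where $p_{\mathit{off}}=1/6$ and $p_{on}=1/3$. Positivity and strength hold with constant $1/6$. Every variable is a direct cause of every later one, with weight $1/2$.

This mechanism satisfies $\pi(s)K(x\mid i,s)=\pi(s\oplus x)K(x\mid i,s\oplus x)$. Telescoping gives
$$\pi(S_0)\prod_jK(X_j\mid I_j,S_{j-1})=\pi(S_N)\prod_jK(X_j\mid I_j,S_j).$$
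Since $S_j=S_N\oplus X_{j+1}\oplus\dots\oplus X_N$, the right side is a model with confounder $S_N$ in which every edge is reversed. The two models agree under every setting of the interventions.

A second example explains why Theorem 2 excuses the edges out of exceptional variables. Let $U$ be a fair bit, let $X_1$ depend only on $I_1$, and let every other mechanism depend on its context through $X_1\oplus U$. This sum is itself a fair bit, independent of $X_1$ and $I$. Taking it as the confounder explains the same data with no edges.

The guarantee of Theorem 2 is uniform over its class of models. Faithfulness alone does not give uniform guarantees from observational data (Robins et al. 2003). Here the work is done by randomization and by the strength condition, which is a substantial assumption: it excludes hidden states in which an intervention has no effect. Mazaheri, Zhang, and Uhler (2026) relax faithfulness by a different route, using hard interventions.

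There are other limits. We bound the number of exceptional variables but do not identify them. The bounds say nothing when a constant fraction of the variables have strong, independent confounders, and Theorem 3 shows that this is unavoidable. The constants in Theorem 2 are large, and the exponent of its running time grows with $h$. In Theorems 1 and 2, the total effects (2) refer to the population under experiment. Theorems 4 and 5 give them for the otherwise unmanipulated population.

Eberhardt and Scheines suggested that the exogeneity of an intervention matters more than causal sufficiency. The results above make this quantitative. Exogeneity supplies the equation from which each mechanism is recovered, and the information in the confounder limits how many of these equations can be substantially wrong.

## Appendix: Proofs

Given $(X,U)$, the product (1) factors over the $i_j$. So the $I_j$ are independent given $(X,U)$, and

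$$P(I_j=i\mid X,I_{-j},U)=\rho_j(i):=\frac{K_j(X_j\mid i,X_{\mathrm{pa}(j)},U)}{m\,\kappa_j(X_j)}.\tag{3}$$

The vector $\rho_j$ is a function of $(X_{\mathrm{fam}(j)},U)$ alone.

The first lemma shows that Step 2 is stable. Solving an independence restriction for unknown weights is familiar from instrumental methods for selection (d'Haultfœuille 2010).

> **Lemma 1.** Let $K$ be a positive table of strength $\delta$ with row average $\kappa$, and let $\rho(i\mid a)=K(a\mid i)/(m\kappa(a))$. Suppose that probability vectors $f(\cdot\mid a)$ satisfy $|f(\cdot\mid a)-\rho(\cdot\mid a)|\le\Delta$ for all $a$. Then Step 2 returns a table with $\|\hat K-K\|\le3\sqrt m\,\Delta/\delta$.

*Proof.* For a probability vector $\nu$, write $\rho\nu=\sum_a\nu(a)\rho(\cdot\mid a)$, and define $f\nu$ likewise. Then $|f\nu-\rho\nu|\le\Delta$, and $\rho\kappa$ is the uniform vector. By the choice of $\hat\kappa$,
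$$|\rho\hat\kappa-\rho\kappa|\le\Delta+|f\hat\kappa-\rho\kappa|\le\Delta+|f\kappa-\rho\kappa|\le2\Delta.$$
Put $g=\hat\kappa/\kappa-1$, which has mean zero under $\kappa$. The $i$th entry of $\rho\hat\kappa-\rho\kappa$ is $\frac1m\sum_aK(a\mid i)g(a)$. Strength and the Cauchy–Schwarz inequality give
$$m|\rho\hat\kappa-\rho\kappa|^2\ge\delta^2\sum_a\kappa(a)g(a)^2\ge\delta^2\|\hat\kappa-\kappa\|_1^2.$$
So $\|\hat\kappa-\kappa\|_1\le2\sqrt m\,\Delta/\delta$. Finally,
$$\|\hat K-K\|=\sum_{i,a}|f(i\mid a)\hat\kappa(a)-\rho(i\mid a)\kappa(a)|\le\|\hat\kappa-\kappa\|_1+\sqrt m\,\Delta,$$
and $\delta\le1$. ∎

A *predictor* for $I_j$ is any function $f_j$ of $(X,I_{-j})$ whose values are probability vectors. Steps 2 and 3 apply to any predictor. Define
$$e_j=E|f_j-\rho_j|^2,\qquad e_{jk}=E\max_b\big|f_j(V^{k\leftarrow b})-\rho_j(X^{k\leftarrow b},U)\big|^2 .$$
Note that $e_j\le e_{jk}$. Let $t_{kj}$ be the quantity in Step 3 with $\rho_j$ in place of $f_j$.

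> **Lemma 2.** Assume positivity $\lambda$ and strength $\delta$. For every predictor and every $k\ne j$:
>
> (i) $\mathrm{err}_j^2\le9m\,e_{jj}/\delta^2$.
>
> (ii) $|\hat t_{kj}-t_{kj}|\le2\sqrt{e_{jk}}$.
>
> (iii) $t_{kj}=0$ if $k\notin\mathrm{pa}(j)$, and $t_{kj}\ge t_0$ if $w_{kj}\ge\varepsilon$.

*Proof.* Part (i) is Lemma 1, squared and averaged. The triangle inequality bounds the left side of (ii) by $\sqrt{e_{jk}}+\sqrt{e_j}$. The first claim of (iii) follows from (3).

For the second claim, Lemma 1 with $\Delta=0$ shows that Step 2 returns the true mechanism when given the true $\rho$. We may therefore apply Lemma 1 to the mechanism in context $(X,U)$, taking for $f$ the vectors $\rho$ of the context $(X^{k\leftarrow b},U)$. With $\phi(X,U)=\max_b|\rho_j(X^{k\leftarrow b},U)-\rho_j(X,U)|^2$, this gives
$$w_{kj}^2\le\frac{9m}{\delta^2}E\max_a\phi(X^{j\leftarrow a},U)\le\frac{9m}{\lambda\delta^2}E\phi=\frac{9m}{\lambda\delta^2}t_{kj}^2 .$$
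The second inequality holds because $\phi$ depends only on $(X_{\mathrm{fam}(j)},U)$ and $P(X_j=a\mid X_{\mathrm{pa}(j)},U)\ge\lambda$. ∎

We use Pinsker's inequality in the form
$$|\nu-\nu'|^2\le\tfrac12\|\nu-\nu'\|_1^2\le\mathrm{KL}(\nu\|\nu').\tag{4}$$
The first inequality holds because the positive and negative parts of $\nu-\nu'$ have equal mass.

**Theorem 1 (proof).** Let $h_j=\mathrm{MI}(I_j;U\mid X,I_{-j})$. By (3), $h_j=E\,\mathrm{KL}(\rho_j\|f_j)$, so $e_j\le h_j$ by (4). Since the $I_j$ are independent given $(X,U)$,
$$\sum_jh_j=\sum_j\big[H(I_j\mid X,I_{-j})-H(I_j\mid X,U)\big]\le\sum_jH(I_j\mid X,I_{<j})-H(I\mid X,U)=\mathrm{MI}(I;U\mid X)\le h .$$

By overlap, every nonnegative function $\phi$ satisfies $E\max_b\phi(V^{k\leftarrow b},U)\le E\phi(V,U)/\lambda$. Thus $e_{jk}\le e_j/\lambda$ for all $k$, including $k=j$. Lemma 2(i) now gives the bound on $\sum_j\mathrm{err}_j^2$.

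By Lemma 2(ii) and (iii), Step 3 is $\varepsilon$-correct on every $(k,j)$ if $2\sqrt{e_j/\lambda}<t_0/2$, that is, if $e_j<(\lambda\delta\varepsilon)^2/(144m)$. Since $\sum_je_j\le h$, this fails for at most $144mh/(\lambda\delta\varepsilon)^2$ indices. ∎

Theorem 2 needs a substitute for overlap. Fix an integer $r\ge1$, a number $\beta>0$, and a function $Z$ of $V$. Call $k$ *free* if, for every set $F\ni k$ with $|F|\le r$ and every measurable $\phi$ with values in $[0,1]$,

$$E\max_b\phi(X_F^{k\leftarrow b},Z,U)\le\beta+2\lambda^{-r}E\phi(X_F,Z,U).\tag{5}$$

Here $Z$ is held fixed when $X_k$ is replaced. The constants in (5) do not depend on $Z$. This matters because $Z$ will grow as we demand more accurate predictors. The proof below extracts disjoint sets outside a common core, in the style of sunflower arguments (Erdős and Rado 1960).

> **Lemma 3.** Under positivity $\lambda$, all but $C_0H(Z)$ indices are free, where $C_0$ depends only on $q,r,\lambda,\beta$.

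*Proof.* Put $c_0=\beta\lambda^{2r}/2$, $c_1=2r(r+1)$, and $\Lambda=\max\{c_1,\,2c_1r\log q/c_0\}$. Suppose that $n$ indices are not free. For each such $k$, choose a set $F_k\ni k$ for which (5) fails. The *degree* of an index is the number of these $n$ sets that contain it. The degrees sum to at most $rn$.

*Finding disjoint sets.* Consider the $r+1$ intervals $(\Lambda^b,\Lambda^{b+1}]$, for $b=0,\dots,r$. For each $F_k$, some interval contains the degree of none of its members. So one interval $(D,\Lambda D]$, with $1\le D\le\Lambda^r$, is avoided by at least $n/(r+1)$ of the sets. Keep only these sets.

Let $Y$ be the set of indices of degree greater than $\Lambda D$. Then
$$|Y|\le\frac{rn}{\Lambda D}\le\frac n{2(r+1)}.$$
Discard the sets $F_k$ with $k\in Y$. At least $n/(2(r+1))$ remain. For these, $A_k=F_k\setminus Y$ contains $k$, and all its members have degree at most $D$. Each $A_k$ therefore meets at most $rD$ of the remaining sets, itself included. Choosing greedily, we obtain at least $n/(c_1D)$ pairwise disjoint sets $A_k$.

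*Counting information.* By positivity, the model can be generated as follows. Draw $T_1,\dots,T_N$ independently of one another and of $(U,I)$. Each $T_v$ takes each of the $q$ values with probability $\lambda$ and is otherwise blank. If $T_v$ is not blank, set $X_v=T_v$. Otherwise draw $X_v$ from the probabilities $(K_v-\lambda)/(1-q\lambda)$.

Let $Z'=(Z,X_Y)$. The vectors $T_{A_k}$ for the chosen sets are independent, so
$$\sum_k\mathrm{MI}(T_{A_k};Z',U)\le\mathrm{MI}(T;Z',U)=\mathrm{MI}(T;Z'\mid U)\le H(Z)+|Y|\log q.\tag{6}$$

Let $\Omega_k$ be the event that $P(T_{A_k}=y\mid Z',U)<\lambda^r/2$ for some configuration $y$ without blanks. Outside $\Omega_k$, every configuration of $X_{A_k}$ has conditional probability at least $\lambda^r/2$. Any $\phi(X_{F_k},Z,U)$ is a function of $(X_{A_k},Z',U)$. So outside $\Omega_k$, its maximum over the configurations of $X_{A_k}$ is at most $2\lambda^{-r}E[\phi\mid Z',U]$. If $P(\Omega_k)\le\beta$, this would give (5) for $F_k$. Hence $P(\Omega_k)>\beta$.

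Unconditionally, $P(T_{A_k}=y)\ge\lambda^r$. On $\Omega_k$, the conditional and unconditional laws of $T_{A_k}$ are therefore at least $\lambda^r$ apart in $\|\cdot\|_1$. By (4), each term on the left of (6) is at least $c_0$. Thus
$$\frac{c_0n}{c_1D}\le H(Z)+\frac{rn\log q}{\Lambda D}\le H(Z)+\frac{c_0n}{2c_1D},$$
and $n\le2c_1\Lambda^rH(Z)/c_0$. ∎

**Theorem 2 (proof).** Put
$$r=2d+1,\quad\gamma=\frac{t_0}8,\quad\beta=\frac{\gamma^2}4,\quad\tau=\frac{\lambda^r\gamma^2}{24},\quad\eta=\frac{\lambda\sqrt\tau}4,\quad s=(d+2)\Big\lfloor\frac{4h}\tau\Big\rfloor .$$

*A small set of controls exists.* This step adapts the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Start with an empty set $B_0$ of indices and an empty set $R_0$ of coordinates of $V$. As long as some $j\notin B_0$ has
$$\mathrm{MI}(I_j;\tilde U\mid X_{\mathrm{fam}(j)},V_{R_0})>\tau/4,$$
add $j$ to $B_0$, and add $I_j$ and $X_{\mathrm{fam}(j)}$ to $R_0$. Each step raises $\mathrm{MI}(\tilde U;V_{R_0})$ by more than $\tau/4$. So the process stops with $|B_0|\le4h/\tau$ and $|R_0|\le s$.

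For $j\notin B_0$, the coordinate $I_j$ is not in $R_0$. Let $g_j$ be the law of $I_j$ given $(X_{\mathrm{fam}(j)},V_{R_0})$, and let $g_j'$ be its law given these and $\tilde U$. By (4), $E|g_j-g_j'|^2\le\tau/4$. By (3), $g'_j$ is an average of the vectors $\rho_j(X,u)$ over a level set of $\tilde U$. On such a set, each numerator in (3) varies by at most $\eta$, and the denominator is their sum, which is at least $m\lambda$. So $|g_j'-\rho_j|\le2\eta/\lambda=\sqrt\tau/2$. Hence
$$E|g_j-\rho_j|^2\le\tau\qquad(j\notin B_0).\tag{7}$$

*The procedure.* The loss of a predictor is its squared distance from the indicator vector of $I_j$, and lies in $[0,2]$. By (3), its expected loss is $L_j^*+e_j$, where $L_j^*$ is the expected loss of $\rho_j$.

For a set $R$ of at most $s$ coordinates, consider the predictors that read only $V_R$ (omitting $I_j$), $X_j$, and at most $d$ further measured variables. Let $\hat L_j(R)$ be their least average loss on a first sample. Say that $R$ *serves* $j$ if
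$$\hat L_j(R)\le\min_{|R'|\le s}\hat L_j(R')+3\tau.$$
Choose a set $\hat R$ that serves as many indices as possible, and let $f_j$ attain $\hat L_j(\hat R)$. Apply Steps 2 and 3 to these predictors, replacing the expectation in Step 3 by an average over a second sample. For fixed $h$ and $\alpha$, exhaustive search takes polynomial time.

*Accuracy of the predictors.* Let $s'=s+d+2$, and let the first sample have size $n$. By Hoeffding's inequality and a union bound over events, all empirical marginals on at most $s'$ coordinates are within total variation $\tau/2$ of the truth, except with probability
$$(2N)^{s'}\,2^{m^{s'}}e^{-n\tau^2/2}.$$
Here we used $q\le m$. For $C$ large enough, half the stated sample size makes this at most $\alpha/2$. On the remaining event, every average loss considered is within $\tau$ of its expectation.

Then $\hat L_j(R)\ge L_j^*-\tau$ for every $R$. By (7), $\hat L_j(R_0)\le L_j^*+2\tau$ for $j\notin B_0$. So $R_0$ serves every $j\notin B_0$, and $\hat R$ fails to serve at most $|B_0|$ indices. If $j\notin B_0$ is served by $\hat R$, then $\hat L_j(\hat R)\le L_j^*+5\tau$, and so $e_j\le6\tau$.

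*The exceptional set.* Fix the first sample, and apply Lemma 3 to a fresh subject with $Z=V_{\hat R}$, so that $H(Z)\le s\log m$. Let $\mathcal B$ consist of $B_0$, the indices not served by $\hat R$, the indices that are not free, and the $k$ with $X_k$ in $\hat R$. Then
$$|\mathcal B|\le2|B_0|+C_0s\log m+s\le Ch.$$

Let $j,k\notin\mathcal B$, allowing $k=j$. The function $\phi=|f_j-\rho_j|^2/2$ takes values in $[0,1]$. It depends on $Z$, $U$, and $X_F$, where $F$ consists of $\mathrm{fam}(j)$ and the further variables read by $f_j$. Thus $|F|\le r$. Replacing $X_k$ does not change $Z$. If $k\in F$, then (5) gives
$$e_{jk}\le2\beta+2\lambda^{-r}e_j\le\gamma^2.$$
If $k\notin F$, then $e_{jk}=e_j\le\gamma^2$.

By Lemma 2, $\mathrm{err}_j\le3\sqrt m\gamma/\delta\le\varepsilon$, and $|\hat t_{kj}-t_{kj}|\le t_0/4$ for $k\ne j$. So $\hat t_{kj}^{\,2}\le t_0^2/16$ for a nonparent, and $\hat t_{kj}^{\,2}\ge9t_0^2/16$ if $w_{kj}\ge\varepsilon$. By Hoeffding's inequality, a second sample of size $O(t_0^{-4}\log(N/\alpha))$ estimates all the $\hat t_{kj}^{\,2}$ to within $t_0^2/8$, except with probability $\alpha/2$. The threshold $t_0^2/4$ then separates the two cases. ∎

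**Theorem 3 (proof).** Form $M$ disjoint pairs of variables, and join each pair by one edge in either direction. Code *off* and *on* as 0 and 1. Let $X_j=1$ with probability $b_j+\delta\sigma_jI_j$, where $\sigma_j=\pm1$ is a function of $U$. Take $b_j=1/2$ if $X_j$ has no measured parent. Otherwise take $b_j=5/8$ or $3/8$, according as the parent is 1 or 0. Unpaired variables have $\sigma_j=1$.

All these probabilities lie in $[1/4,3/4]$, and each variable has at most one child. Its odds given everything else thus lie between $1/9$ and $9$, which gives overlap $1/10$. The interventions have strength $\delta$, and the edges have weight $1/2$. With its interventions *off*, a pair has the same distribution under either orientation.

(a) Let $U$ consist of independent fair signs for the $2M$ paired variables. Each sign enters one factor of (1), and enters it affinely. Averaging over $U$ therefore removes every term $\delta\sigma_jI_j$ for these variables, and the law of $V$ is the same for all $2^M$ orientations.

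Now $\mathrm{MI}(U;V)=E\,\mathrm{KL}(P_{V\mid U}\|P_V)$. Use the chain rule, and bound each Bernoulli divergence by its $\chi^2$ divergence. This gives
$$\mathrm{MI}(U;V)\le2M\cdot\frac12\cdot\frac{\delta^2}{15/64}\le5M\delta^2\le h.$$
The output of the procedure is the same for all orientations, so we can orient every pair in a way that it misses.

For the mechanisms, take one variable $j$ from each pair. Under the two orientations, its *off* rows do not depend on $U$ and are $1/4$ apart in $\|\cdot\|_1$ at every record. Their contributions to $\|\hat K_j-K_j\|$ therefore sum to at least $1/8$. So one orientation gives $\mathrm{err}_j\ge1/16$, whatever the orientations of the other pairs. Choose that one for each pair.

(b) Take $M=\lfloor N/2\rfloor$, and give all paired variables the same fair sign. If at most one intervention is *on*, this sign enters at most one factor and again averages out. The data are the same for all orientations.

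(c) Take $M=\lfloor N/2\rfloor$ and $U$ uniform on $\ell$ states. Choose the orientations and all the signs $\sigma_j(u)$ of paired variables independently and uniformly. With probability at least $1/2$, the at most $\sqrt\ell$ subjects have distinct states. Their sign vectors are then independent, so by (a) their records are independent of the orientations. On this event each edge is missed with probability at least $1/2$. The expected number missed is thus at least $M/4$ for some fixed choice of orientations and signs. ∎

**Theorem 4 (proof).** Equation (3), overlap, and Lemma 2 hold in the experiment that randomizes only $I_j$. By the proof of Theorem 1, it suffices to show that $\sum_je_j\le C_1^2\delta^2h$ for some $C_1=C_1(\lambda,L)$.

Let $p_j$ be the *off* probability of $X_j=1$ in the subject's context. By (3),
$$\rho_j(on)-\frac12=\frac{\psi_j(p_j)}{2(2p_j+\psi_j(p_j))}\quad\text{or}\quad\frac{-\psi_j(p_j)}{2(2-2p_j-\psi_j(p_j))},$$
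according as $X_j$ is 1 or 0. The denominators are at least $4\lambda$. So both expressions are $C_1\delta$-Lipschitz functions of $p_j$. Extend them to $[0,1]$ with the same constant.

Number the variables in a causal order, and let $\bar p_j=E[p_j\mid X_{<j}]$. Substituting $\bar p_j$ for $p_j$ gives an approximation to $\rho_j$ that depends only on $X$. Since $f_j=E[\rho_j\mid X]$ is the best such approximation in mean square,
$$e_j\le2C_1^2\delta^2E(p_j-\bar p_j)^2.$$
In this experiment $(U,X_{<j})$ has its passive distribution. By (4), $2E(p_j-\bar p_j)^2$ is at most $\mathrm{MI}(U;X_j\mid X_{<j})$ under passive observation. These terms sum to $\mathrm{MI}(U;X)\le h$. ∎

**Theorem 5 (proof).** We identify the hidden states by tensor decomposition, as in Allman, Matias, and Rhodes (2009). We use Theorem 4.4 of Bocci, Chiantini, and Ottaviani (2014). For $N$ and $\ell$ as stated, and for factors outside a proper algebraic subset, a sum of $\ell$ rank-one tensors in $(\mathbb C^2)^{\otimes N}$ has rank $\ell$ and determines its terms up to order.

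Let $\pi$ be the distribution of $U$. For each $x$, the array
$$\big(P(x\mid i)\big)_i=\sum_u\pi_u\bigotimes_j\big(K_j(x_j\mid i_j,x_{\mathrm{pa}(j)},u)\big)_{i_j}$$
is such a sum, and its factors range over an open set of real vectors. So for almost all parameters the decomposition is unique for every $x$. A rival model then has $\ell$ states, and for each $x$ there is a bijection $\theta_x$ that matches its terms to the true ones. We show that $\theta_x$ does not depend on $x$.

Each term determines the odds $o_j=\rho_j(on)/\rho_j(\mathit{off})$ for every $j$. For almost all parameters, $o_j$ takes distinct values at distinct $(x_{\mathrm{fam}(j)},u)$. Let $j$ have no measured parent in the rival graph. For a rival state $u'$, the odds depend on $x$ only through $x_j$. So $j$ has no measured parent in $G$ either, and $\theta_x(u')$ depends only on $x_j$. Call its two values $u_0$ and $u_1$.

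Let $\Delta(u)$ and $\Delta'(u')$ be the changes in the probability of $X_j=1$ caused by $I_j$ in the two models. In each matched term, subtract the all-*off* entry from the entry with only $I_j$ *on*, and sum over the $x$ with $x_j=a$. For both $a=0$ and $a=1$ this gives
$$\pi'_{u'}\Delta'(u')=\pi_{u_a}\Delta(u_a).$$
For almost all parameters the numbers $\pi_u\Delta(u)$ are distinct, so $u_0=u_1$.

The two models therefore have the same joint law of $(U,V)$ after relabeling, and so the same vectors $\rho_j$. For almost all parameters the true strength is positive. The rival's row average solves Step 2 exactly, so Lemma 1 with $\Delta=0$ shows that the mechanisms agree. ∎
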